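\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\oF}{\overline{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\begin{document}

\title[On Interlaced $\rho$-Mixing for INAR(1) Models]{On Interlaced $\rho$-Mixing and Its Rate for INAR(1) Models with General Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a strictly stationary INAR(1) process with thinning parameter $a$, whose innovation probabilities are eventually nonincreasing or satisfy a weaker regularity condition, the interlaced mixing coefficients obey $\rho^*(n)^{1/n}\to a^{\min(1,\alpha/2)}$, where $\alpha\in[0,\infty]$ is a tail index of the innovations. Without the regularity condition, we characterize $\rho$-mixing, and also $\rho^*$-mixing uniformly over starting states. A stationary INAR(1) process can be $\rho$-mixing without being $\rho^*$-mixing.
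\end{abstract}

\maketitle

\section{Introduction}\label{sc1}

The INAR(1) process (``integer-valued autoregressive process of order 1'') of \cite{McK} and \cite{AA} is a basic model for time series of counts. Schweer and Wei\ss\ \cite{SW} proved absolute regularity, at an exponential rate, for a class of these processes with compound Poisson innovations. Bradley \cite{B16} proved that when the innovations are Poisson, the stationary process is $\rho^*$-mixing (``interlaced $\rho$-mixing''). His rate is exponential, with an exponent that is not identified. He left open the behavior of the $\rho$-mixing and $\rho^*$-mixing conditions for other innovations, and the relation between the two conditions there. For general countable-state Markov chains they are known to differ, by the constructions in \cite{B01} and \cite{B15}.

This paper takes up those questions. For a class of innovation laws that contains all unimodal ones for which a stationary process exists, we determine exactly when $\rho^*$-mixing holds, and we find the exact exponential rate. For Poisson innovations, and for all laws in the class with tail index above $2$, the coefficient $\rho^*(n)$ has the same order as the autocorrelation at lag $n$. We also show that the two mixing conditions differ within the INAR(1) family.

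The proof in \cite{B16} splits the process into independent cohorts of immigrants and shows that each cohort is $\rho^*$-mixing. That route is closed for heavy tails. If the size of a cohort has a regularly varying tail, its initial size and its size at any later time have maximal correlation $1$. What produces mixing in that case is that an observer cannot tell the remains of an old, large cohort from a younger and smaller one. We quantify this effect and combine it with a martingale decomposition along the interlaced index sets. Bounding a maximal correlation through successive conditional ones is an idea developed by Peyre \cite{Pey}; for martingale methods in the same subject see also \cite{CC}.

We now fix the terminology. Let $\N=\{1,2,\dots\}$ and $\overline\N=\N\cup\{0\}$. The maximal correlation of two $\sigma$-fields is
\[
\rho(\cA,\cB):=\sup\{|\Corr(f,g)|: f\in L^2(\cA),\ g\in L^2(\cB)\},
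\]
taken to be $0$ if either $\sigma$-field is trivial. For a random sequence $Y$ indexed by $\Z$ or $\overline\N$, and $n\in\N$, put
\begin{align*}
\rho(Y,n)&:=\sup_m\rho\big(\sigma(Y_k,k\le m),\sigma(Y_k,k\ge m+n)\big),\\
\rho^*(Y,n)&:=\sup_{\dist(S,T)\ge n}\rho\big(\sigma(Y_k,k\in S),\sigma(Y_k,k\in T)\big).
\end{align*}
Here $S$ and $T$ are nonempty sets of indices and $\dist(S,T)=\min_{s\in S,t\in T}|s-t|$. By martingale convergence, finite sets suffice. The sequence is $\rho$-mixing if $\rho(Y,n)\to0$, and $\rho^*$-mixing if $\rho^*(Y,n)\to0$.

For $t\in(0,1]$ and an $\overline\N$-valued random variable $Q$, the ``thinning'' $t\circ Q$ is the number of successes in $Q$ further independent trials, each with success probability $t$.

\begin{definition}\label{df1.1}
Let $a\in(0,1)$, and let $V$ be an $\overline\N$-valued random variable with $P(V=0)<1$ and $E\log(1+V)<\infty$. The INAR(1) chain with thinning parameter $a$ and innovation $V$ is the Markov chain
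\[
X_k=a\circ X_{k-1}+V_k,
\]
where the $V_k$ are independent copies of $V$, independent of the trials. We write $X=(X_k,k\in\Z)$ for its strictly stationary version, and $X^{(x)}=(X^{(x)}_k,k\in\overline\N)$ for the version started at $x\in\overline\N$.
\end{definition}

The assumptions of this definition are in force throughout. Put $p(v):=P(V=v)$, $\oF(x):=P(V\ge x)$ and $d:=\min\{v:p(v)>0\}$. We read $0/0$ as $0$.

\begin{definition}\label{df1.2}
The \emph{tail index} of $V$ is
\[
\alpha:=\sup_{K>1}\frac{\log(1/\tau(K))}{\log K}\in[0,\infty],
\qquad\text{where}\quad \tau(K):=\limsup_{x\to\infty}\frac{\oF(Kx)}{\oF(x)}.
\]
The law of $V$ is \emph{regular} if there are $u_0\in\N$ and $C_0<\infty$ such that
\begin{equation}\label{eq:R}
p(v)\le C_0\,p(u)\quad\text{whenever } u_0\le u\le v\le 2u.
\end{equation}
\end{definition}

The number $-\alpha$ is the upper Matuszewska index of $\oF$; see \cite[Chapter 2]{BGT}. A law is regular if $p$ is eventually nonincreasing (in particular, if $V$ is bounded or unimodal), and also if $p$ is regularly varying. Bounded, Poisson, geometric and negative binomial innovations have $\alpha=\infty$. If $p(v)\sim cv^{-1-\theta}$ with $c,\theta>0$, then $\alpha=\theta$.

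The principal result is as follows.

\begin{theorem}\label{th1.3}
Let $X$ be as in Definition \ref{df1.1}, and let $\alpha$ be the tail index of $V$.

(A) If the law of $V$ is regular, then
\[
\lim_{n\to\infty}\rho^*(X,n)^{1/n}=a^{\min(1,\alpha/2)},
\]
and $X$ is $\rho^*$-mixing if and only if $\alpha>0$.

(B) If the law of $V$ is regular and $\alpha>2$, there is a constant $C$, depending on $a$ and that law, such that for all $n\in\N$,
\[
a^n\le\rho(X,n)\le\rho^*(X,n)\le Ca^n.
\]

(C) If $\alpha=0$, then $\rho^*(X,n)=1$ for all $n\in\N$, whether or not the law is regular.
\end{theorem}

Without regularity, the tail index does not settle the matter, and one has to look at the mass of windows of width about $\sqrt y$ around large values $y$. Let $W_m$ have the law of $X^{(0)}_m$ for $m\in\N$, and let $W_\infty$ have the law of $X_0$. Put $I_k:=[k^2,(k+1)^2)$ and
\begin{equation}\label{eq:w}
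w(m,n):=\sup_{k>d}\frac{P(a^nW_m\in I_k)}{P(W_{m+n}\in I_k)},\qquad m\in\N\cup\{\infty\},\ n\in\N.
\end{equation}
The supremum is over integers $k$, and $a^nW_m$ is an ordinary product. Note that $w(\infty,n)$ involves only $a$ and the marginal law of $X$.

\begin{theorem}\label{th1.4}
Let $a$ and $V$ be as in Definition \ref{df1.1}, with no regularity assumed.

(A) $X$ is $\rho$-mixing if and only if $w(\infty,n)\to0$ as $n\to\infty$.

(B) The following are equivalent, and they imply that $X$ is $\rho^*$-mixing:
\begin{enumerate}
\item[(i)] $X^{(0)}$ is $\rho$-mixing;
\item[(ii)] $\sup_{x\in\overline\N}\rho^*(X^{(x)},n)\to0$ as $n\to\infty$;
\item[(iii)] $\sup_{m\in\N}w(m,n)\to0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The last theorem separates the two mixing conditions, and shows that regularity cannot be omitted from Theorem \ref{th1.3}(A).

\begin{theorem}\label{th1.5}
Let $X$ be as in Definition \ref{df1.1}.

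(A) If $Ee^{cV^2}<\infty$ for some $c>0$, then $X$ is $\rho$-mixing.

(B) There is an innovation law with nonincreasing $p$ such that, for every $a\in(0,1)$, $X$ is $\rho$-mixing and $\rho^*(X,n)=1$ for all $n\in\N$.

(C) If $a=1/3$ and $P(V=2^l)=2^{-l}$ for $l\in\N$, then $\alpha=1$, but $X$ is not $\rho$-mixing.
\end{theorem}

For laws that are not regular, we do not know whether $\rho^*$-mixing of the stationary chain alone implies the conditions in Theorem \ref{th1.4}(B).

Sections \ref{sc2}--\ref{sc4} contain the proof of Theorem \ref{th1.3}. Theorems \ref{th1.4} and \ref{th1.5} are proved in Sections \ref{sc5} and \ref{sc6}.

\section{Preliminaries}\label{sc2}

We write $\|\cdot\|$ for the $L^2$ norm. The letters $C$ and $c$ denote positive finite constants which may change from line to line. They may depend on $a$, on the law of $V$, and on the exponent $\beta$ introduced below. Any other dependence is indicated.

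As in \cite{B16}, we view the chain as a population. A cohort of $V_k$ individuals arrives at time $k$. Each individual present at one time is still present at the next with probability $a$, independently of everything else, and $X_k$ is the number present at time $k$. Let $\cF_k$ be generated by the history of all individuals up to time $k$. The chain is Markov with respect to $(\cF_k)$. In the stationary case $\bigcap_k\cF_k$ is trivial, by the zero-one law for the independent cohorts.

Let $Z_0,Z_1,\dots$ be independent, with $Z_j$ distributed as $a^j\circ V$. Since
\[
\sum_jP(Z_j\ne0)\le\sum_jE\min(1,a^jV)\le C\big(1+E\log(1+V)\big)<\infty,
\]
the stationary population is finite, and we may take $W_m=\sum_{0\le j<m}Z_j$ for $m\le\infty$. Thus $W_m$ increases to $W_\infty$ and converges to it in total variation. For $j\ge1$,
\begin{equation}\label{eq:Z}
P(Z_j=0)\ge P(Z_1=0)>0,\qquad P(Z_j=1)\ge a^{j-1}P(Z_1=1)>0.
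\end{equation}
It follows that $\pi(y):=P(W_\infty=y)$ is positive exactly for the integers $y\ge d$. Also $P(W_m=d)\ge\pi(d)$ for all $m\ge1$.

For events $A\in\cA$ and $B\in\cB$ one has
\begin{equation}\label{eq:cov}
P(A\cap B)-P(A)P(B)\le\rho(\cA,\cB)\,[P(A)P(B)]^{1/2}.
\end{equation}
In particular,
\begin{equation}\label{eq:events}
P(B\mid A)\ge2c\ \text{ and }\ P(B)\le c\quad\Longrightarrow\quad c^2P(A)\le\rho(\cA,\cB)^2P(B).
\end{equation}

Two known results will be used. The first is the theorem of Cs\'aki and Fischer \cite{CF}; for proofs see \cite{Wit} or \cite[Theorem 6.1]{B07}. The second is the Efron--Stein inequality \cite{ES}, \cite{St}.

\begin{lemma}\label{lm2.1}
If the $\sigma$-fields $\cA_i\vee\cB_i$, $1\le i\le N$, are independent, then
$\rho(\bigvee_i\cA_i,\bigvee_i\cB_i)=\max_i\rho(\cA_i,\cB_i)$.
\end{lemma}

\begin{lemma}\label{lm2.2}
Let $H,H_1,\dots,H_N$ be square-integrable functions of $N$ independent random variables, where $H_j$ does not depend on the $j$th variable. Then $\Var H\le\sum_j\|H-H_j\|^2$.
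\end{lemma}

Suppose $0<\beta<\alpha$. Then $\tau(K)<K^{-\beta}$ for some $K>1$, and iteration gives
\begin{equation}\label{eq:tail}
\oF(v)\le C(u/v)^\beta\,\oF(u)\qquad(1\le u\le v).
\end{equation}
Consequently $EV^r<\infty$ for $0<r<\alpha$. Since $E\big((a^j\circ V)^2\mid V\big)\le a^jV^2$, Jensen's inequality gives $EZ_j^r\le a^{jr/2}EV^r$ for $0<r\le2$. Hence
\begin{equation}\label{eq:mom}
EX_0^r<\infty\quad\text{if } 0<r\le2 \text{ and } r<\alpha.
\end{equation}

In the next two proofs, $N_y$ is the time of the $y$th success in a sequence of trials with success probability $t$. Thus $EN_y=y/t$ and
\begin{equation}\label{eq:NB}
P(N_y=v)=(y/v)\,P(t\circ v=y)\qquad(1\le y\le v).
\end{equation}

\begin{lemma}\label{lm2.3}
Suppose the law of $V$ is regular and $0<\beta<\alpha$. Put $p_t(y):=P(t\circ V=y)$. Then
\[
p_t(z)\le Ct^{-\beta}(y/z)^{1+\beta}p_t(y)\qquad(0<t\le a,\ 1\le y\le z).
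\]
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, there is a $K$ with $\oF(Ku)\le\oF(u)/2$ for all $u\ge1$. Repeated use of \eqref{eq:R} then gives, for $u\ge u_0$,
\[
\oF(u)\le2P(u\le V<Ku)\le Cu\,p(u).
\]
For $v\ge2u_0$, summing \eqref{eq:R} over $u\in[v/2,v]$ gives $v\,p(v)\le C\oF(v/2)$. These two bounds and \eqref{eq:tail} show that
\begin{equation}\label{eq:ad}
v^{1+\beta}p(v)\le Cu^{1+\beta}p(u)
\end{equation}
for $u\ge u_0$ and $v\ge2u$. By \eqref{eq:R}, the same holds for all $v\ge u\ge u_0$.

We next show that thinning preserves this property. Let $Q$ have probabilities $q(v)$, put $\psi(v):=v^{1+\beta}q(v)$, and suppose $\psi(v)\le D\psi(u)$ for $1\le u_1\le u\le v$. Let $q_t$ be the law of $t\circ Q$, where $0<t\le1$. By \eqref{eq:NB},
\[
y\,q_t(y)=E\big[\psi(N_y)N_y^{-\beta}\big].
\]
Let $u_1\le y\le z$. Since $N_z\ge z$ and $N_z\ge N_y\ge u_1$,
\[
z^{1+\beta}q_t(z)\le E\psi(N_z)\le D\,E\psi(N_y).
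\]
The event $G=\{N_y\le2y/t\}$ has probability at least $1/2$. Each value of $\psi(N_y)$ off $G$ is at most $D$ times each of its values on $G$. So
\[
E\psi(N_y)\le(1+D)E[\psi(N_y);G]\le(1+D)(2y/t)^\beta y\,q_t(y).
\]
Therefore
\begin{equation}\label{eq:thin}
z^{1+\beta}q_t(z)\le2^\beta D(1+D)\,t^{-\beta}y^{1+\beta}q_t(y)\qquad(u_1\le y\le z).
\end{equation}

Taking $q=p$ and $t=a$, we see that $p_a$ satisfies \eqref{eq:ad} for $v\ge u\ge u_0$. The support of $p_a$ is an interval of integers containing $0$. So, with a larger $C$, $p_a$ satisfies \eqref{eq:ad} for all $v\ge u\ge1$. Now apply \eqref{eq:thin} with $q=p_a$, $u_1=1$, and $t/a$ in place of $t$.
\end{proof}

\begin{lemma}\label{lm2.4}
Let $\beta\in(0,\infty)\setminus\{1,2\}$, and let $Q$ have probabilities satisfying $q(z)\le D(y/z)^{1+\beta}q(y)$ for $1\le y\le z$. Let $s,b\in(0,1]$, $Z=s\circ Q$ and $Y=b\circ Z$. Then for every $h:\overline\N\to[0,\infty)$ with $h(0)=0$,
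\[
\big\|E(h(Y)\mid Z)\big\|^2\le CD\,s^{\min(1,\beta)}\,b^{\min(2,\beta)}\,Eh(Q)^2 .
\]
\end{lemma}

\begin{proof}
For $\theta\ge-1$, $\theta\ne1$, one has, uniformly in $y\in\N$ and $t\in(0,1]$,
\begin{equation}\label{eq:NBmom}
E(y/N_y)^\theta\le C_\theta\,t^{\min(1,\theta)}.
\end{equation}
For $\theta\le0$ this is Jensen's inequality. For $\theta>0$, note that $N_y/y$ is an average of copies of $N_1$. By convexity, the left side is at most $EN_1^{-\theta}\le t^\theta+t\sum_{k\le1/t}k^{-\theta}$, which gives \eqref{eq:NBmom}.

By the Cauchy--Schwarz inequality and $E(Y\mid Z)=bZ$,
\[
\big\|E(h(Y)\mid Z)\big\|^2\le\sum_{y\ge1}h(y)^2\,\frac by\,E[Z;Y=y].
\]
Put $t=sb$. Given $Q=v$ and $Y=y$, each of the other $v-y$ individuals is counted in $Z$ with probability at most $s$. So $E(Z\mid Q=v,Y=y)\le y+sv$. By the hypothesis on $q$, \eqref{eq:NB} and \eqref{eq:NBmom},
\begin{align*}
\frac by\,E[Z;Y=y]
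&\le bDq(y)\sum_{v\ge y}(y/v)^\beta P(N_y=v)\,(1+sv/y)\\
&\le CDq(y)\,\big[b\,t^{\min(1,\beta)}+sb\,t^{\min(1,\beta-1)}\big].
\end{align*}
Both terms in the bracket are at most $s^{\min(1,\beta)}b^{\min(2,\beta)}$.
\end{proof}

\section{The Chain Started at a Fixed State}\label{sc3}

The lemma of this section describes the best prediction of a function of the chain from $n$ steps earlier. Up to a small error, the prediction is linear in the number of survivors of the initial population. The linear term is needed only if that population is large.

Suppose throughout the section that the law of $V$ is regular and that $0<\beta<\alpha$, $\beta\notin\{1,2\}$. Put
\[
\gamma:=\min(1,\beta/2),\qquad\delta:=\min(1,\beta).
\]

\begin{lemma}\label{lm3.1}
Let $x\in\overline\N$ and $m,n\in\N$. In the chain $X^{(x)}$, let $U$ be the number of the $x$ initial individuals who are present at time $m$, and put
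\[
\xi:=\frac{U-xa^m}{[xa^m(1-a^m)]^{1/2}}\qquad(\xi:=0\text{ if }x=0).
\]
Suppose $\varphi(X^{(x)}_{m+n})$ has mean $0$ and finite variance $\sigma^2$. Then there is a real number $\lambda$ such that
\[
\big\|E\big(\varphi(X^{(x)}_{m+n})\mid\cF_m\big)-\lambda\xi\big\|\le Ca^{\gamma n}\sigma,\qquad|\lambda|\le a^{n/2}\sigma,
\]
and $\lambda=0$ if $xa^m\le1$. The constant $C$ does not depend on $x,m,n$ or $\varphi$.
\end{lemma}

\begin{proof}
Put $N=m+n$ and $Y=X^{(x)}_N$. Then
\[
Y=U'+Z_0+\dots+Z_{N-1},
\]
where $U'$ counts the initial individuals present at time $N$, and $Z_j$ counts those present at time $N$ who arrived at time $N-j$. These summands are independent, and the $Z_j$ have the laws given in Section \ref{sc2}. The variables $Z_0,\dots,Z_{n-1}$ are independent of $\cF_m$. For $n\le j<N$, let $Z_j^-$ be the size at time $m$ of the cohort counted by $Z_j$. It is distributed as $a^{j-n}\circ V$, and $Z_j=a^n\circ Z_j^-$. The prediction
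\[
H:=E(\varphi(Y)\mid\cF_m)
\]
is a function of the independent variables $U,Z_n^-,\dots,Z_{N-1}^-$.

For $1\le i<N$, let $A_i$ be the event that $i$ is the least positive index with $Z_i=0$. For $i\in\N$ put $\varepsilon_i:=\prod_{l=1}^{i-1}P(a^l\circ V\ne0)$. Then $P(A_i)\le\varepsilon_i$, and for $i\le N$ the complement of $A_1\cup\dots\cup A_{i-1}$ has probability $\varepsilon_i$. The factors of $\varepsilon_i$ tend to $0$, so
\begin{equation}\label{eq:super}
\sum_{i\ge1}L^i\varepsilon_i^{1/2}<\infty\quad\text{for every }L>0.
\end{equation}
Restricting $E\varphi(Y)^2$ to $\{Z_j=0\}$ or to $\{Z_i=Z_j=0\}$, and using independence and \eqref{eq:Z}, we get
\begin{equation}\label{eq:del}
\|\varphi(Y-Z_j)\|+\|\varphi(Y-Z_i-Z_j)\|\le C\sigma\qquad(1\le i<j<N).
\end{equation}

\emph{The immigrants.} We first prove that
\begin{equation}\label{eq:imm}
\|H-E(H\mid U)\|\le Ca^{\gamma n}\sigma.
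\end{equation}
Let $\Gamma=A_1\cup\dots\cup A_{n-1}$, an event independent of $\cF_m$, and let $H'=E(\varphi(Y)\one_\Gamma\mid\cF_m)$. The conditional Cauchy--Schwarz inequality and \eqref{eq:super} give $\|H-H'\|\le\varepsilon_n^{1/2}\sigma\le Ca^n\sigma$. So it suffices to prove \eqref{eq:imm} for $H'$. We may assume $n\ge2$, since otherwise $H'=0$.

Fix $j$ with $n\le j<N$, and put $k=j-n$ and $R=Y-Z_j$. The variable $H'_j:=E(\varphi(R)\one_\Gamma\mid\cF_m)$ does not depend on $Z_j^-$. Define
\[
h_r(y):=|\varphi(r+y)-\varphi(r)|,\qquad\Lambda(r,z):=Eh_r(a^n\circ z).
\]
Integrating first over the thinning that takes $Z_j^-$ to $Z_j$, we obtain
\[
|H'-H'_j|\le\sum_{i=1}^{n-1}E\big(\Lambda(R,Z_j^-)\one_{A_i}\mid\cF_m\big).
\]
For $i<n$, the event $A_i$ is independent of $\cF_m$, and $R=R-Z_i$ on it. Hence
\begin{equation}\label{eq:slot}
\|H'-H'_j\|\le\sum_{i=1}^{n-1}\varepsilon_i^{1/2}\,\|\Lambda(R-Z_i,Z_j^-)\|.
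\end{equation}

We now compare the old cohort $j$ with the young cohort $i$. Apply Lemma \ref{lm2.4} with $h=h_r$ and with $Q$ distributed as $Z_i$. By Lemma \ref{lm2.3} we may take $D=Ca^{-i\beta}$. If $k\ge i$, use $s=a^{k-i}$ and $b=a^n$. If $k<i$, realize $Q$ as the size of cohort $j$ at the intermediate age $i$, and use $s=1$ and $b=a^{n+k-i}$; conditioning on $Q$ instead of $Z_j^-$ can only increase the norm. In both cases $s\le a^{k-i}$ and $b\le a^{n-i}$. Thus, for each $r$,
\[
E\Lambda(r,Z_j^-)^2\le Ca^{-(\beta+3)i}\,a^{\delta k+2\gamma n}\,Eh_r(Z_i)^2.
\]
Integrate over $r$ with respect to the law of $R-Z_i$, which is independent of $(Z_i,Z_j^-)$. The last expectation becomes $\|\varphi(R)-\varphi(R-Z_i)\|^2$, which is at most $C\sigma^2$ by \eqref{eq:del}. So \eqref{eq:slot} and \eqref{eq:super} give
\[
\|H'-H'_j\|^2\le Ca^{\delta(j-n)}a^{2\gamma n}\sigma^2.
\]
Summing over $j$ and applying Lemma \ref{lm2.2} conditionally on $U$ proves \eqref{eq:imm}.

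\emph{The initial individuals.} If $x=0$, then $E(H\mid U)=0$ and the proof is finished. Let $x\ge1$. We expand in orthogonal products, a device used for maximal correlations in \cite{DKS}. Let $\zeta_l$ and $\zeta'_l$ indicate the presence of the $l$th initial individual at times $m$ and $N$. Let $\eta_l$ and $\eta'_l$ be these indicators standardized to mean $0$ and variance $1$. Then $E(\eta'_l\mid\zeta_l)=\kappa\eta_l$, where
\begin{equation}\label{eq:kappa}
\kappa=\Corr(\zeta_l,\zeta'_l)=\Big[\frac{a^n(1-a^m)}{1-a^{N}}\Big]^{1/2}\le a^{n/2}.
\end{equation}
Write
\[
E(\varphi(Y)\mid\zeta'_1,\dots,\zeta'_x)=\sum_{J}\theta_J\prod_{l\in J}\eta'_l,
\]
the sum being over nonempty $J\subset\{1,\dots,x\}$. We have $\sum_J\theta_J^2\le\sigma^2$, and by symmetry the coefficients of the singletons have a common value $\theta$. It follows that
\[
E(H\mid U)=E(\varphi(Y)\mid\zeta_1,\dots,\zeta_x)=\sum_J\kappa^{|J|}\theta_J\prod_{l\in J}\eta_l .
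\]
The singletons contribute $\lambda_0\xi$, where $\lambda_0:=\kappa\theta\sqrt x$. Therefore
\begin{equation}\label{eq:lin}
|\lambda_0|\le a^{n/2}\sigma,\qquad\|E(H\mid U)-\lambda_0\xi\|\le\kappa^2\sigma\le a^n\sigma.
\end{equation}
If $xa^m>1$, take $\lambda=\lambda_0$. The lemma then follows from \eqref{eq:imm} and \eqref{eq:lin}.

If $xa^m\le1$, it remains to show that $|\lambda_0|\le Ca^n\sigma$, for then we may take $\lambda=0$. Now put $R=Y-\zeta'_1$. Then
\[
\theta=E\varphi(Y)\eta'_1=[a^N(1-a^N)]^{1/2}\,E[\varphi(R+1)-\varphi(R)].
\]
Restrict $E\varphi(Y)^2$ in turn to $\{\zeta'_1=0\}$, to $\{\zeta'_1=1\}$, and to $\{\zeta'_1=0,Z_i=1\}$ for $1\le i<N$. With \eqref{eq:Z}, this gives
\[
\|\varphi(R)\|\le C\sigma,\quad\|\varphi(R+1)\|\le a^{-N/2}\sigma,\quad\|\varphi(R-Z_i+1)\|\le Ca^{-i/2}\sigma.
\]
Use the third bound on $A_i$, and the second on the complement of $A_1\cup\dots\cup A_{N-1}$. By the Cauchy--Schwarz inequality and \eqref{eq:super},
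\[
E|\varphi(R+1)|\le C\sigma\sum_{i=1}^N\varepsilon_i^{1/2}a^{-i/2}\le C\sigma.
\]
Hence $|\lambda_0|\le Ca^{n/2}(xa^N)^{1/2}\sigma\le Ca^n\sigma$, as required.
\end{proof}

\section{Proof of Theorem \ref{th1.3}}\label{sc4}

The proof has four steps. Regularity is used only in the second.

\medskip
\textbf{Step 1.} \textit{A martingale decomposition.} Let $S,T\subset\Z$ be finite and nonempty, with $\dist(S,T)\ge n$. Let $f$ and $g$ be functions of $(X_k,k\in S)$ and $(X_k,k\in T)$ respectively, each with mean $0$ and norm $1$. Split $S\cup T$, from left to right, into blocks $B_1,\dots,B_L$ which lie alternately in the two sets, and put $e_i=\max B_i$. Then $\min B_{i+1}\ge e_i+n$. Choose $e_0\le\min B_1-n$, and adjoin the block $B_0=\{e_0\}$ to whichever set does not contain $B_1$. The distance between the sets is still at least $n$.

Put $f_i=E(f\mid\cF_{e_i})$ for $0\le i\le L$, and $f_{-1}=0$, $f_{L+1}=f$. Define $g_i$ in the same way. Then
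\begin{equation}\label{eq:mart}
Efg=Ef_0g_0+\sum_{i=1}^LE(f_i-f_{i-1})(g_i-g_{i-1}).
\end{equation}
Since $\bigcap_k\cF_k$ is trivial, $Ef_0g_0\to0$ as $e_0\to-\infty$.

Consider an index $i\ge1$ with $B_i\subset T$; the other indices are treated by exchanging $f$ and $g$. Put $s=e_{i-1}\in S$ and $m=e_i-s\ge n$. The set $S$ has no point strictly between $s$ and $s+m+n$. By the Markov property,
\[
\widetilde f_i:=E(f\mid\cF_{s+m+n})-f_{i-1}
\]
is a function of $(X_k,k\in S,k\le s)$ and $X_{s+m+n}$. Conditionally on $\cF_s$, the chain after time $s$ is a copy of $X^{(x)}$ with $x=X_s$, and $\widetilde f_i$ is a mean-zero function $\varphi$ of its value at time $m+n$. Both $x$ and $\varphi$ are determined by $(X_k,k\in S,k\le s)$. Moreover,
\begin{equation}\label{eq:u}
f_i-f_{i-1}=E(\widetilde f_i\mid\cF_{s+m}),\qquad\|\widetilde f_i\|\le u_i:=\|f_{i+1}-f_{i-1}\|.
\end{equation}

Next, put $G_i:=g_i-g_{i-2}$ and $v_i:=\|G_i\|$. Since $e_i\in T$, and $e_{i-2}\in T$ if $i\ge2$, the Markov property shows that $G_i$ is a function of $(X_k,k\in T)$. By orthogonality of martingale differences, the $i$th summand in \eqref{eq:mart} equals $E(f_i-f_{i-1})G_i$. The indices $i\ge1$ with $B_i\subset T$ all have the same parity, so for these indices
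\begin{equation}\label{eq:uv}
\sum u_i^2\le1,\qquad\sum v_i^2\le1,\qquad\sum u_iv_i\le1.
\end{equation}

\medskip
\textbf{Step 2.} \textit{The upper bound.} Suppose the law of $V$ is regular, and let $\beta$ and $\gamma$ be as in Section \ref{sc3}. We prove that
\begin{equation}\label{eq:upper}
\rho^*(X,n)\le Ca^{\gamma n}\qquad(n\in\N).
\end{equation}
Write $\rho^*=\rho^*(X,n)$, and keep the notation of Step 1. Lemma \ref{lm3.1}, applied conditionally on $\cF_s$, gives
\[
f_i-f_{i-1}=\Phi_i\xi_i+R_i,\qquad\|R_i\|\le Ca^{\gamma n}u_i,\qquad\|\Phi_i\|\le a^{n/2}u_i.
\]
Here $\xi_i$ is the standardized number of survivors from time $s$ to time $s+m$. The factor $\Phi_i$ is a function of $(X_k,k\in S,k\le s)$, and it vanishes unless $X_sa^m>1$.

The bound $a^{n/2}$ on $\Phi_i$ is too weak by itself. We gain a further factor from the fact that $\Phi_i$ and $G_i$ are functions of the two separated parts of the sequence. Since $m\ge n$, \eqref{eq:mom} with $r=2\gamma$ yields
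\[
P(\Phi_i\ne0)\le P(X_0>a^{-n})\le Ca^{2\gamma n}.
\]
Therefore, by the definition of $\rho^*$,
\[
E|\Phi_i||G_i|\le\rho^*\|\Phi_i\|v_i+E|\Phi_i|\,E|G_i|\le(\rho^*+Ca^{\gamma n})\|\Phi_i\|v_i.
\]
On $\{\Phi_i\ne0\}$, the binomial variable defining $\xi_i$ has conditional variance at least $1-a$. So $E(\xi_i^4\mid\cF_s)\le3+(1-a)^{-1}$ there, and for $M>0$,
\[
\|\Phi_i\xi_i\one_{\{|\xi_i|>M\}}\|\le C\|\Phi_i\|/M.
\]
Take $M=a^{-n/2}/4$, and split according to whether $|\xi_i|\le M$. We get
\[
E|\Phi_i\xi_iG_i|\le\big[M(\rho^*+Ca^{\gamma n})+C/M\big]a^{n/2}u_iv_i\le(\rho^*/4+Ca^{\gamma n})u_iv_i.
\]
Also $E|R_iG_i|\le Ca^{\gamma n}u_iv_i$. By \eqref{eq:uv}, the blocks in $T$ contribute at most $\rho^*/4+Ca^{\gamma n}$ in absolute value to the sum in \eqref{eq:mart}. So do the blocks in $S$. Let $e_0\to-\infty$, and then take the supremum over $f,g,S,T$. The result is $\rho^*\le\rho^*/2+Ca^{\gamma n}$, which proves \eqref{eq:upper}.

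\medskip
\textbf{Step 3.} \textit{Lower bounds when $\alpha>0$.} If $\alpha>2$, then $0<\Var X_0<\infty$ by \eqref{eq:mom}. Since $E(X_n\mid X_0)=a^nX_0+EW_n$,
\begin{equation}\label{eq:low1}
\rho^*(X,n)\ge\rho(X,n)\ge\Corr(X_0,X_n)=a^n.
\end{equation}

Now let $0<\alpha<\infty$, so that $V$ is unbounded. Fix $n$. For large $x$, put $y=(d+2n+1)x$ and $K=2(d+2n+1)a^{-n}$, and define
\[
A=\{X_{-1}=d,\ X_0\ge Kx\},\qquad B=\{X_{-n-1}=d,\ X_n\ge y\}.
\]
The index sets $\{-1,0\}$ and $\{-n-1,n\}$ are at distance $n$. We have $P(A)\ge\pi(d)\oF(Kx)$. On $B$, one of $V_{-n},\dots,V_n$ is at least $x$, so $P(B)\le(2n+1)\oF(x)$.

By stationarity,
\[
P(X_{-n-1}=d\mid X_{-1}=d)=P(X_n=d\mid X_0=d)\ge(1-a)^d\pi(d).
\]
On $A$, the conditional mean of $a^n\circ X_0$ is at least $2y$. By the Markov property and Chebyshev's inequality, $P(B\mid A)\ge(1-a)^d\pi(d)/2$ for large $x$. Since $P(B)\to0$ as $x\to\infty$, \eqref{eq:events} shows that $\tau(K)\le Cn\,\rho^*(X,n)^2$. By Definition \ref{df1.2}, $\tau(K)\ge K^{-\alpha}$. Thus
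\begin{equation}\label{eq:low2}
\rho^*(X,n)\ge c\,n^{-(1+\alpha)/2}a^{\alpha n/2}.
\end{equation}

Part (B) follows from \eqref{eq:low1} and \eqref{eq:upper} with $2<\beta<\alpha$. For $\alpha>0$, part (A) follows from \eqref{eq:low1}, \eqref{eq:low2} and \eqref{eq:upper}, on letting $\beta$ increase to $\alpha$.

\medskip
\textbf{Step 4.} \textit{The case $\alpha=0$.} Here $\tau(K)=1$ for every $K>1$. Fix $n,m,M\in\N$ with $M\ge d$. For large $x$, put $y=(M+m+2n)x$ and $K=2(M+m+2n)a^{-m-n}$, and define
\[
A=\{X_0\le M,\ X_m\ge y\},\qquad B=\{X_{-n}\le M,\ X_{m+n}\ge y\}.
\]
The index sets $\{0,m\}$ and $\{-n,m+n\}$ are at distance $n$. As in Step 3, both $P(A)$ and $P(B)$ are at most $(m+2n)\oF(x)$.

For $1\le k\le m$, consider the event that $V_k\ge Kx$ and at least $y$ members of this cohort are present at time $m+n$. These $m$ events are independent of each other and of $\cF_0$. By Chebyshev's inequality, each has probability $(1-o(1))\oF(Kx)$ as $x\to\infty$. Any one of them, together with $X_{-n}\le M$ and $X_0\le M$, implies $A\cap B$. So
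\[
P(A\cap B)\ge(1-o(1))\,m\,\oF(Kx)\,P(X_{-n}\le M,X_0\le M).
\]
Let $x\to\infty$ along a sequence on which $\oF(Kx)/\oF(x)\to1$. By \eqref{eq:cov},
\[
\rho^*(X,n)\ge\frac m{m+2n}\,P(X_{-n}\le M,X_0\le M).
\]
Letting $m$ and $M$ tend to infinity proves part (C), and with it the remaining case of part (A). \qed

\section{Proof of Theorem \ref{th1.4}}\label{sc5}

We use two standard consequences of Stirling's formula. Uniformly in $0<t\le a$ and $x\in\N$,
\begin{equation}\label{eq:bin1}
\max_yP(t\circ x=y)\le C(tx)^{-1/2};
\end{equation}
and for each $M>0$ there are $c_M>0$ and $y_M$ such that
\begin{equation}\label{eq:bin2}
P(t\circ x=y)\ge c_My^{-1/2}\quad\text{if } y\ge y_M\text{ and }|\sqrt{tx}-\sqrt y|\le M.
\end{equation}

For $m\in\N$ let $(W,W')=(X^{(0)}_m,X^{(0)}_{m+n})$, and for $m=\infty$ let $(W,W')=(X_0,X_n)$. In both cases $W$ and $W'$ have the laws of $W_m$ and $W_{m+n}$, and
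\[
W'=a^n\circ W+\widetilde W,
\]
where $\widetilde W$ is an independent copy of $W_n$. Put $r(m,n):=\rho(\sigma(W),\sigma(W'))$.

\begin{lemma}\label{lm5.1}
Let $\cM$ be a nonempty subset of $\N\cup\{\infty\}$. As $n\to\infty$, $\sup_{m\in\cM}r(m,n)\to0$ if and only if $\sup_{m\in\cM}w(m,n)\to0$.
\end{lemma}

\begin{proof}
All estimates below are uniform in $m$.

Suppose first that $\sup_{\cM}r(m,n)\to0$. Let $A=\{a^nW\in I_k\}$ and $B=\{W'\in I_k\}$. The window $I_k$ contains $2k+1$ integers, and $P(\widetilde W=d)\ge\pi(d)$. By \eqref{eq:bin2}, there are $c>0$ and $k_1$, independent of $m$ and $n$, such that $P(A\cap B)\ge2cP(A)$ for $k\ge k_1$. After enlarging $k_1$, we also have $P(B)\le P(W_\infty\ge k^2)\le c$. By \eqref{eq:events}, the ratios in \eqref{eq:w} with $k\ge k_1$ are at most $r(m,n)^2/c^2$. For each of the finitely many $k$ with $d<k<k_1$, the numerator is at most $P(a^nW_\infty\ge1)\to0$, while the denominator tends to $P(W_\infty\in I_k)>0$. Hence $\sup_{\cM}w(m,n)\to0$.

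For the converse, let $f(W)$ and $g(W')$ have mean $0$ and norm $1$, and let $\varepsilon>0$. We have
\[
E\big((\sqrt{a^n\circ W}-\sqrt{a^nW})^2\mid W\big)\le1,\qquad0\le\sqrt{W'}-\sqrt{a^n\circ W}\le\widetilde W^{1/2},
\]
and $\widetilde W$ is stochastically smaller than $W_\infty$. So there is an $M=M(\varepsilon)$ such that the event $\Gamma=\{|\sqrt{W'}-\sqrt{a^nW}|\le M\}$ satisfies $P(\Gamma^c\mid W)\le\varepsilon^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:part1}
E[|f(W)g(W')|;\Gamma^c]\le\varepsilon.
\end{equation}

Let $n\ge2$ and $y>y_0$, where $y_0$ is large and depends only on $M$, $a$ and $d$. Put
\[
J=\{z\ge0:|\sqrt{az}-\sqrt y|\le M\},\qquad J'=\{z\ge0:|\sqrt{az}-\sqrt y|\le M+1\}.
\]
The interval $J$ is covered by windows $I_k$, $k>d$, that lie in $J'$. By \eqref{eq:bin1} and \eqref{eq:w},
\begin{align*}
P(\Gamma\cap\{W'=y\})&\le Cy^{-1/2}P(a^{n-1}W\in J)\\
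&\le Cy^{-1/2}\,w(m,n-1)\,P(W_{m+n-1}\in J').
\end{align*}
On the other hand, the last step of the chain and \eqref{eq:bin2} give
\[
P(W'=y)\ge p(d)P(a\circ W_{m+n-1}=y-d)\ge p(d)\,c_{M+2}\,y^{-1/2}P(W_{m+n-1}\in J').
\]
So $P(\Gamma\mid W'=y)\le C_Mw(m,n-1)$ for every possible value $y>y_0$ of $W'$. Consequently
\begin{equation}\label{eq:part2}
E[|f(W)g(W')|;\Gamma\cap\{W'>y_0\}]\le[C_Mw(m,n-1)]^{1/2}.
\end{equation}

Finally, let $g_0=g\one_{[d,y_0]}$. For large $n$ we have $P(W'=y)\ge\pi(y)/2$ for $d\le y\le y_0$, so $|g_0|\le C_M$. By independence, $Ef(W)g_0(\widetilde W)=0$. Hence
\begin{equation}\label{eq:part3}
|Ef(W)g_0(W')|\le2C_MP(a^n\circ W_\infty\ne0)^{1/2},
\end{equation}
which tends to $0$. If $\sup_{\cM}w(m,n)\to0$, then \eqref{eq:part1}--\eqref{eq:part3} give $\limsup_n\sup_{\cM}r(m,n)\le\varepsilon$.
\end{proof}

By the Markov property, $\rho(X,n)=r(\infty,n)$ and $\rho(X^{(0)},n)=\sup_{m\in\N}r(m,n)$. Lemma \ref{lm5.1} therefore gives part (A) of the theorem, and the equivalence of (i) and (iii). Clearly (ii) implies (i). The remaining assertions follow from the inequality
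\begin{equation}\label{eq:gen}
\max\Big\{\rho^*(X,n),\ \sup_x\rho^*(X^{(x)},n)\Big\}\le2r_n,\qquad r_n:=\max\{\rho(X^{(0)},n),a^{n/2}\},
\end{equation}
which we now prove.

The pair $(X^{(x)}_m,X^{(x)}_{m+n})$ is the sum of a copy of $(X^{(0)}_m,X^{(0)}_{m+n})$ and $x$ independent pairs of indicators, each with the correlation $\kappa$ in \eqref{eq:kappa}. By Lemma \ref{lm2.1}, its maximal correlation is at most $r_n$, for all $x$ and $m$. In Step 1 of Section \ref{sc4}, \eqref{eq:u} now yields $\|f_i-f_{i-1}\|\le r_nu_i$ when $B_i\subset T$. By \eqref{eq:uv}, these blocks contribute at most $r_n$ to \eqref{eq:mart}, and so do the blocks in $S$. This proves \eqref{eq:gen} for $X$.

For $X^{(x)}$, delete the index $0$ from $S\cup T$, since $X^{(x)}_0$ is constant, and take $e_0=0$. Then $f_0=g_0=0$. The same argument applies, because it does not use the inequality $m\ge n$. \qed

\section{Proof of Theorem \ref{th1.5}}\label{sc6}

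In this section $W:=W_\infty=\sum_{j\ge0}Z_j$.

\medskip
\textit{Proof of (A).} Let $y\in\N$. By \eqref{eq:Z},
\[
P(W\ge y)\ge\prod_{j=1}^yP(Z_j=1)\ge e^{-Cy^2}.
\]
Also $P(Z_j\ge y)\le a^jE[V;V\ge y]\le Ca^je^{-cy^2}$. So there is an $L\in\N$ such that, for all large $y$,
\[
P(\max_jZ_j\ge Ly)\le e^{-y^2}P(W\ge y).
\]
Put $K=L+2$. We use the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. If $W\ge Ky$ and all $Z_j<Ly$, then the terms that come after the partial sums first reach $y$ add up to at least $y$. By independence,
\begin{equation}\label{eq:HJ}
P(W\ge Ky)\le\big[P(W\ge y)+e^{-y^2}\big]P(W\ge y)
\end{equation}
for large $y$. For $t>0$, convexity gives $Ee^{tZ_j}\le1+a^j(Ee^{tV}-1)$, so $Ee^{tW}<\infty$. The bracket in \eqref{eq:HJ} therefore decays faster than any exponential in $y$. In particular, for large $y$,
\begin{align*}
\pi(y+d)\ge p(d)P(a\circ W=y)&\ge p(d)[a(1-a)]^{Ky}P(y\le W<Ky)\\
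&\ge\tfrac12p(d)[a(1-a)]^{Ky}P(W\ge y).
\end{align*}
Comparison with \eqref{eq:HJ} shows that $P(W\ge Ky)/\pi(y+d)\to0$ as $y\to\infty$.

If $a^{-n}\ge K$, the $k$th ratio in the definition of $w(\infty,n)$ is at most $P(W\ge Kk^2)/\pi(k^2)$. This bound is free of $n$ and tends to $0$ as $k\to\infty$. For each fixed $k>d$, the ratio tends to $0$ as $n\to\infty$. Hence $w(\infty,n)\to0$, and Theorem \ref{th1.4}(A) applies.

\medskip
\textit{Proof of (B).} Let the law of $V$ be the mixture of the uniform laws on $\{0,1,\dots,j!\}$, $j\in\N$, with weights $\theta_j$ proportional to $\exp(-(j!)^2)$. Then $p$ is nonincreasing and $Ee^{V^2/2}<\infty$. By (A), $X$ is $\rho$-mixing. For $x=(j-1)!+1$ and fixed $K>1$,
\[
\oF(x)\le\sum_{i\ge j}\theta_i,\qquad\oF(Kx)\ge\Big(1-\frac{Kx+1}{j!}\Big)\sum_{i\ge j}\theta_i.
\]
Letting $j\to\infty$ gives $\tau(K)=1$. So $\alpha=0$, and Theorem \ref{th1.3}(C) applies.

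\medskip
\textit{Proof of (C).} Here $\tau(K)=2^{-\lfloor\log_2K\rfloor}$, so $\alpha=1$. For $s>0$ we have $P(V>s)\le2/s$ and $E[V^2;V\le s]\le2s$. Split at $s=ua^{-j/2}$, and use $E((a^j\circ V)^2\mid V)\le a^jV^2$. This gives $P(Z_j>u)\le4a^{j/2}/u$ for $u>0$. A union bound with thresholds $(1-a^{1/4})a^{(j-N)/4}u$ then gives
\begin{equation}\label{eq:rem}
P(R_N>u)\le Ca^{N/2}/u,\qquad R_N:=\sum_{j\ge N}Z_j.
\end{equation}

Fix $n\in\N$. For large $l$, let $x=3^{-n}2^l$, and choose $k$ with $x\in I_k$. Then
\begin{equation}\label{eq:num}
P(a^nW\in I_k)\ge P(W=2^l)\ge c_02^{-l},\qquad c_0:=\prod_{j\ge1}P(Z_j=0)>0.
\end{equation}
Fix $N>n$. As $\log_23$ is irrational, there is an $\eta\in(0,1/4)$, independent of $l$, with the following property: if $0\le j<N$, $l'\in\N$ and $|3^{-j}2^{l'}-x|\le2\eta x$, then $j=n$ and $l'=l$.

The variable $W$ is the sum of the $N+1$ independent terms $Z_0,\dots,Z_{N-1},R_N$. The probability that two of them exceed $\eta x/(N+1)$ is $O(x^{-2})$ as $l\to\infty$. Outside that event, and for large $l$, $W\in I_k$ forces one of the terms to lie within $\eta x$ of $x$. For $R_N$, this has probability at most $Ca^{N/2}/x$ by \eqref{eq:rem}. For $j<N$, the Chernoff bounds for binomial laws show that
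\[
P\big(|a^j\circ V-x|\le\eta x,\ |a^jV-x|>2\eta x\big)
\]
is exponentially small in $x$. By the choice of $\eta$, the first $N$ terms together contribute at most $2^{-l}+o(1/x)$. Hence
\[
\limsup_{l\to\infty}2^lP(W\in I_k)\le1+C3^na^{N/2}.
\]
Let $N\to\infty$ and compare with \eqref{eq:num}. This gives $w(\infty,n)\ge c_0$ for every $n$. By Theorem \ref{th1.4}(A), $X$ is not $\rho$-mixing. \qed

\end{document}
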